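# Triple-Exponential Speed Limits for Boundary Control of 1-D Semilinear Parabolic PDEs with Nonlocal Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast an input acting at $x=1$ can drive to zero the state of $u_t=pu_{xx}-qu+\varphi(x)\|u\|$, $u(t,0)=0$. Suppose that $\varphi$ is smooth and that its first nonzero derivative of even order at $x=0$ has order $2j\ge0$. Then, for any input and however small $\varphi$ is, no nonzero solution reaches zero or decays as fast as $\exp(-\exp(\exp(\rho t)))$ with $\rho>8p(j+1)$. If $\|\varphi\|<p\pi^2$, every $\rho<8p(j+1)$ is achieved by an open-loop input. For general nonlocal terms with linear growth coefficient below $p\pi^2$, we find a necessary and sufficient condition under which a given regular bound on their Fourier coefficients guarantees that every state can be driven to zero in finite time. The threshold lies just beyond polynomial decay.

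**Keywords:** Parabolic PDEs, nonlocal terms, boundary control, fundamental limitations, small-gain arguments.

## 1. Introduction

Boundary control of a linear 1-D reaction-diffusion PDE has no speed limit. Every state can be driven to zero in finite time [8], even by feedback [5], and null controllability persists under local, globally Lipschitz nonlinearities [10].

Karafyllis and Krstic [12] studied nonlocal nonlinearities with $\|f(u)\|\le M\|u\|$, motivated by the term $A\sin(\omega x)\|u\|$. They obtained global exponential stabilization under small-gain conditions, and they showed that static linear boundary feedback cannot assign an arbitrary gain. Later designs for semilinear PDEs [11,14,17] also give exponential decay. Here we ask a different question: *when the term $\varphi(x)\|u\|$ is so small that stabilization is not in doubt, what is the fastest decay that a boundary input can produce?*

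The closest earlier results concern null controllability of linear nonlocal heat equations. For time-independent kernels, they assume regularity of analytic type [9,7,16] or separated variables in one dimension [15]. Time-dependent kernels that vanish exponentially at the final time are considered in [3]; the survey [4] reports a gap in that argument. Unique continuation can fail for suitable kernels (an example of P. Gérard, given in [3]), and small perturbations of an abstract system can destroy null controllability in a given time [6]. These results do not cover $\varphi(x)\|u\|$, and they give no optimal decay rate when null controllability fails.

Let $p$ be the diffusion coefficient. We prove the following.

- For a smooth profile $\varphi$ with $\|\varphi\|<p\pi^2$, whose first nonzero even derivative at the non-actuated end has order $2j$, the fastest decay is *triple exponential*, with critical exponent $8p(j+1)$ (Corollary 4.2). The lower bound holds for every amplitude and every nonzero solution.
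- For the class of all continuous, possibly time-varying, nonlocal terms with growth coefficient $M\in(0,p\pi^2)$, the worst-case critical exponent is $4p$ (Proposition 3.3 and Theorem 4.1).
- Within that class, a regular bound $\exp(-\beta(\ln k))$ on the Fourier coefficient of frequency $k$ guarantees finite-time steering to zero if and only if $\int^\infty dy/(y+\beta(y))<\infty$ (Corollary 4.3).

The last result allows nonlinear and time-varying terms that are far less regular than the kernels of [9,7,16]. It does not contain those results, because it restricts $M$ and does not give an arbitrarily short control time.

The lower bounds come from a signed drift that no input can cancel. Drifts of a different kind obstruct small-time local controllability in [2]. The upper bounds follow the scheme of Carleman estimate, duality and fixed point of [10], with time weights in the spirit of [1,13]. The new element is a choice of weights that keeps the gain of the nonlocal loop below one and matches the lower bound.

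Section 2 introduces the example. Section 3 states the speed limits, and Section 4 states the matching positive results. The proofs are in Section 5. Section 6 returns to the example, and Section 7 lists what remains open.

The inputs constructed here are open-loop: they depend on the initial state and on the nonlinearity. The lower bounds hold for all inputs, and hence for all feedback laws.

**Notation.**

* $\Re_+:=[0,+\infty)$. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $u[t]:=u(t,\cdot)$.
* For $n\ge1$, $k_n:=(n-\frac12)\pi$ and $e_n(x):=\sqrt2\sin(k_nx)$. The $e_n$ form an orthonormal basis of $L^2(0,1)$, with $e_n(0)=e_n'(1)=0$.
* $E(s):=\exp(-\exp(\exp(s)))$.

## 2. A Motivating Example

We study the system

$$u_t=pu_{xx}-qu+f(t,u[t]),\qquad t>0,\ x\in(0,1),\tag{2.1}$$

$$u(t,0)=0,\qquad u(t,1)=U(t).\tag{2.2}$$

Here $p>0$, $q\in\Re$, and $f:\Re_+\times L^2(0,1)\to L^2(0,1)$ is continuous and satisfies

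$$\|f(t,u)\|\le M\|u\|.\tag{2.3}$$

A *solution* is a function $u\in C^0(\Re_+;L^2(0,1))\cap L^2_{loc}((0,+\infty);H^1(0,1))$ that satisfies (2.1) in the sense of distributions and has $u(t,0)=0$ for almost every $t$. Its trace at $x=1$ is the input. Thus a statement about all solutions is a statement about all inputs. If $f$ is Lipschitz in $u$, the usual energy estimate shows that $u[0]$ and $U$ determine the solution.

Take

$$p=1,\qquad q=0,\qquad (f(t,u))(x)=A\sin(\omega x+\theta)\|u\|,\tag{2.4}$$

with $A\ne0$ and $\omega>0$. The case $\theta=0$ is the example of [12]. For $|A|<\pi^2$ the zero input already gives exponential decay, and a small-gain analysis sees the phase $\theta$ only through the norm of the profile. Nevertheless, the phase decides whether the state can ever be brought to rest.

## 3. Speed Limits for Arbitrary Boundary Inputs

We measure regularity by Fourier coefficients.

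**Definition 3.1 (Gauges and Rough Profiles):** *A gauge is a non-decreasing function $\beta\in C^2(\Re_+;\Re_+)$ such that $\beta''$ is bounded and $\beta'(y)/(y+\beta(y))\to0$ as $y\to+\infty$. We write*

$$B(y):=y+\beta(y),\qquad b_n:=\exp(-\beta(\ln k_n)).$$

*A function $\varphi\in L^2(0,1)$ is $\beta$-rough if, for every $x_0\in(0,1)$, there is $\tilde\varphi\in L^2(0,1)$ that equals $\varphi$ on $(0,x_0)$ and satisfies $\liminf_{n\to\infty}b_n^{-1}\langle\tilde\varphi,e_n\rangle>0$.*

For example, $\beta(y)=sy$ with $s\ge0$ is a gauge, and it gives $b_n=k_n^{-s}$.

**Theorem 3.2 (Speed Limit for Every Nonzero Solution):** *Let $\beta$ be a gauge with*

$$\int_1^{\infty}\frac{dy}{y+\beta(y)}=+\infty.\tag{3.1}$$

*Let $f(t,u)=\varphi\|u\|$, where $\varphi$ or $-\varphi$ is $\beta$-rough. Then every solution of (2.1), (2.2) with $u[0]\neq0$ satisfies $u[t]\ne0$ for all $t\ge0$. If $\beta(y)=sy$, then for every $\rho>4p(1+s)$ it also satisfies*

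$$\|u[t]\|\ge E(\rho t)\quad\text{for all sufficiently large }t.\tag{3.2}$$

Roughness is unchanged when $\varphi$ is multiplied by a positive number, so reducing the amplitude does not remove the obstruction. If only (2.3) is known, the limit is lower still.

**Proposition 3.3 (Speed Limit Under the Growth Condition Alone):** *For every $M>0$ and $\rho>4p$ there exist a continuous $f$, linear in $u$ and satisfying (2.3), and a nonzero $\zeta_0\in L^2(0,1)$, such that (3.2) holds for every solution of (2.1), (2.2) with $\langle\zeta_0,u[0]\rangle\ne0$.*

**Remark:** The following heuristic, which the proofs do not use, explains the exponent when $p=1$. Under the adjoint heat equation, the frequency of a packet $e^{-cx^2}\sin(\kappa x)$ obeys $\dot\kappa\approx4c\kappa$. Cutting the packet off at the actuator makes an error of size $\kappa e^{-c}$, while the nonlinearity feeds the packet at the rate $\kappa^{-s}$. The two balance when $c=(1+s)\ln\kappa$. Then $\ln\kappa$ grows like $e^{4(1+s)t}$, and the decay rate is $\kappa^2$.

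## 4. Small-Gain-Based Construction of Fast Inputs

As in [12], we allow finitely many separable terms plus a remainder. Let $\beta$ be a gauge.

**(H$_\beta$)** *There exist a constant $P\ge0$, an integer $m\ge0$, functions $\psi_i\in C^2([0,1])$ with $\psi_i(0)=0$ and $\psi_i''=\mu_i\psi_i$ for some $\mu_i\in\Re$, and functionals $K_i(t,u)$, $i=1,\dots,m$, such that for all $t,u,i,n$*

$$|K_i(t,u)|\le P\|u\|,\qquad\Big|\Big\langle f(t,u)-\sum_{i=1}^mK_i(t,u)\psi_i,\ e_n\Big\rangle\Big|\le Pb_n\|u\|.$$

For $\beta\equiv0$ this assumption follows from (2.3).

**Theorem 4.1 (Achievable Decay):** *Let $f$ be continuous and satisfy (H$_\beta$) and (2.3) with $M<p\pi^2$.*

*(i) If $\beta(y)=sy$ and $0<\rho<4p(1+s)$, there is $\Theta>0$ such that every $u_0\in L^2(0,1)$ is the initial state of a solution of (2.1), (2.2) with*

$$\|u[t]\|\le\Theta\,E(\rho t)\|u_0\|\quad\text{for all }t\ge0.\tag{4.1}$$

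*(ii) If the integral in (3.1) is finite, there are $T,\Theta>0$ such that every $u_0\in L^2(0,1)$ is the initial state of a solution with $\|u[t]\|\le\Theta\|u_0\|$ for $t\ge0$ and $u[t]=0$ for $t\ge T$.*

**Remark:** The bound $p\pi^2$ is sharp for every $q$ and $\beta$. The mapping $f(u)=-\frac{p\pi^2}{2}\langle u,e_1-e_2\rangle(e_1+e_2)$ satisfies (H$_\beta$) and (2.3) with $M=p\pi^2$. The function $\zeta=e_1+e_2$ has $\zeta(0)=\zeta(1)=\zeta'(1)=0$, and integration by parts gives $\frac{d}{dt}\langle u,\zeta\rangle=-(q+\frac54p\pi^2)\langle u,\zeta\rangle$ for every input.

The two theorems combine as follows.

**Corollary 4.2 (Exact Exponent for a Smooth Profile):** *Let $j\ge0$ be an integer. Let $f(t,u)=\varphi\|u\|$, where $\varphi\in C^{2j+2}([0,1])$, $\varphi^{(2l)}(0)=0$ for $0\le l<j$, and $\varphi^{(2j)}(0)\ne0$.*

*(i) A solution with $u[0]\ne0$ never reaches zero, and it satisfies (3.2) for every $\rho>8p(j+1)$.*

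*(ii) If $\|\varphi\|<p\pi^2$ and $0<\rho<8p(j+1)$, then (4.1) can be achieved from every initial state.*

**Proof:** For $g\in C^2([0,1])$, integration by parts gives

$$\langle g,e_n\rangle=\sqrt2\,g(0)k_n^{-1}+\sqrt2(-1)^{n+1}g'(1)k_n^{-2}-k_n^{-2}\langle g'',e_n\rangle.$$

Suppose that $g\in C^{2j+2}([0,1])$ has the same even derivatives at $0$ as $\varphi$, and that $g^{(2l+1)}(1)=0$ for $0\le l<j$. Iterating the formula gives

$$\langle g,e_n\rangle=\sqrt2(-1)^j\varphi^{(2j)}(0)k_n^{-2j-1}+O(k_n^{-2j-2}).$$

Let $\beta(y)=(2j+1)y$. Taking $g$ to be $\varphi$ cut off smoothly near $x=1$ shows that $\varphi$ or $-\varphi$ is $\beta$-rough. We may also take $g=\varphi-\sum_{i=1}^j\alpha_i\sin(i\pi x)$, because the conditions at $x=1$ form an invertible Vandermonde system for the $\alpha_i$. This gives (H$_\beta$). Apply Theorems 3.2 and 4.1 with $s=2j+1$. ◁

**Corollary 4.3 (Exact Regularity Threshold for Finite-Time Steering):** *Let $\beta$ be a gauge and $0<M<p\pi^2$. The following are equivalent.*

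*(i) For every continuous $f$ satisfying (2.3) and (H$_\beta$), every initial state can be driven to zero in finite time.*

*(ii) $\int_1^\infty dy/(y+\beta(y))<+\infty$.*

*If (ii) fails, this class contains a term $\varphi\|u\|$ for which no nonzero state can be driven to zero.*

**Proof:** Theorem 4.1 shows that (ii) implies (i). If (ii) fails, then $\tilde\beta(y)=\beta(y)+y$ is a gauge that satisfies (3.1). The profile $\varphi=\varepsilon\sum k_n^{-1}b_ne_n$ is $\tilde\beta$-rough, and $\varphi\|u\|$ satisfies (H$_\beta$) and (2.3) for small $\varepsilon>0$. Apply Theorem 3.2. ◁

For example, the gauge $\beta(y)=y(\ln(e+y))^\alpha$, $\alpha\ge0$, satisfies (ii) exactly when $\alpha>1$. It corresponds to coefficients of size about $n^{-(\ln\ln n)^\alpha}$.

## 5. Proofs of Main Results

The substitution $\tilde u[t]=e^{qt/p}u[t/p]$ gives a system with $p=1$, $q=0$ and nonlinearity $p^{-1}e^{qt/p}f(t/p,e^{-qt/p}\tilde u)$. It divides $M$, $P$, $\varphi$ and $\rho$ by $p$. The exponential factor does not affect the conclusions, since all inequalities on $\rho$ are strict. We therefore assume $p=1$ and $q=0$.

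Write $Lz:=z_t+z_{xx}$. If $\zeta$ is smooth and $\zeta(t,0)=\zeta(t,1)=\zeta_x(t,1)=0$, then every solution satisfies

$$\frac d{dt}\langle\zeta[t],u[t]\rangle=\langle L\zeta[t],u[t]\rangle+\langle\zeta[t],f(t,u[t])\rangle.\tag{5.1}$$

The letter $C$ denotes positive constants that may change from line to line. Every gauge satisfies $B(y)\le C(1+y)^2$, $B'(y)\le C(1+y)$, and $B'(y)/B(y)\to0$.

**Proof of Theorem 3.2:** Replacing $u$ by $-u$ if necessary, we assume that $\varphi$ is $\beta$-rough. Fix $\delta\in(0,1/3)$ and put $\Lambda:=(1+\delta)/(1-3\delta)$. When $\beta(y)=sy$, take $\delta$ so small that $4\Lambda(1+s)<\rho$.

We first construct an adjoint solution that has positive Fourier coefficients and is small near the actuator. Define a holomorphic function $G$ on $\operatorname{Re}\lambda>-1$ by $G(0)=G'(0)=0$ and

$$G''(\lambda)=\frac1{8\Lambda}\int_{e^2}^\infty\frac{dr}{B(\frac12\ln r)(\lambda+r)^2}.$$

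On $\Re_+$, $G''$ is positive and decreasing. With $y=\ln\xi$, the substitution $r=\xi^2e^{2\nu}$ gives

$$8\Lambda\,\xi^2B(\ln\xi)\,G''(\xi^2)=\int_{1-y}^\infty\frac{B(y)}{B(y+\nu)}\frac{d\nu}{2\cosh^2\nu}\ \to\ 1\quad\text{as }\xi\to+\infty.\tag{5.2}$$

The limit follows by dominated convergence: since $B'/B\to0$, the ratio in the integral tends to $1$ and is at most $Ce^{|\nu|}$. By (5.2) and (3.1),

$$G'(\xi^2)\sim\frac1{4\Lambda}\int_1^{\ln\xi}\frac{dy}{B(y)}\to+\infty.\tag{5.3}$$

For $\lambda\ge0$ and real $\nu$ we have $|G''(\lambda+i\nu)|\le G''(\lambda)$. Taylor's formula therefore gives

$$\operatorname{Re}G(\lambda+i\nu)\ge G(\lambda)-\tfrac12\nu^2G''(\lambda).\tag{5.4}$$

For $t\ge0$ define

$$F_t(k):=\exp(k^2t-G(k^2)),\qquad z(t,x):=\sum_{n\ge1}F_t(k_n)\sin(k_nx).$$

By (5.3), $z$ is smooth on $\Re_+\times[0,1]$. It satisfies $Lz=0$ and $z(t,0)=0$.

On $[k_n^2,k_{n+1}^2]$, the function $\lambda t-G(\lambda)$ exceeds its chord by at most $\frac18(k_{n+1}^2-k_n^2)^2G''(k_n^2)$, which is bounded by (5.2). Hence, uniformly in $t$ and $n$,

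$$F_t(\xi)\le C\max\big(F_t(k_n),F_t(k_{n+1})\big)\quad\text{for }\xi\in[k_n,k_{n+1}].\tag{5.5}$$

**Fact I:** *The quantity $R(t):=\max_{1-\delta\le x\le1}(|z(t,x)|+|z_x(t,x)|)$ satisfies*

$$R(t)\le Ce^{Ct}+C\sum_{n\ge1}k_n^{-\delta}b_nF_t(k_n)\quad\text{for all }t\ge0.$$

To prove this, let $K(k,x):=\cos(k(1-x))/\cos k$. Its residue at $k=k_n$ is $-\sin(k_nx)$. Consider the curves

$$k_\pm(\xi)=\sqrt{\xi^2+\eta^2}\pm i\eta,\qquad\eta=2\Lambda B(\ln\xi),\qquad\xi\ge\xi_0.$$

They satisfy $\operatorname{Re}k_\pm^2=\xi^2$. For large $\xi_0$, the real part of $k_\pm$ is increasing, $|k_\pm|\le2\xi$ and $|k_\pm'|\le2$. Moreover, by (5.4) and (5.2),

$$|F_t(k_\pm)|\le F_t(\xi)\exp\big(2\eta^2(\xi^2+\eta^2)G''(\xi^2)\big)\le F_t(\xi)e^{(1+\delta)\eta/2}.$$

For $x\in[1-\delta,1]$ we have $|K|+|K_x|\le C\xi e^{-(1-\delta)\eta}$ on these curves. Since $(1-3\delta)\eta/2=(1+\delta)B(\ln\xi)$, we get

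$$|F_t(k_\pm)|\,(|K|+|K_x|)\le C\xi^{-\delta}e^{-\beta(\ln\xi)}F_t(\xi).$$

Apply the residue theorem to $F_tK$ and $F_tK_x$ in the region between the curves, where $\operatorname{Re}k^2>0$. Close the region on the left by a fixed vertical segment that avoids the poles. This segment, and the finitely many terms of $z$ whose poles lie to its left, contribute at most $Ce^{Ct}$.

Close the region on the right at $\operatorname{Re}k=l\pi$, with $l$ an integer. There $|K|\le1$ and $|K_x|\le|k|$, and (5.4) gives $|F_t(k)|\le\exp(\lambda t-G(\lambda)+C\ln^4l)$ with $\lambda=\operatorname{Re}k^2\sim l^2\pi^2$. By (5.3), this contribution vanishes as $l\to\infty$. Thus

$$R(t)\le Ce^{Ct}+C\int_{\xi_0}^\infty\xi^{-\delta}e^{-\beta(\ln\xi)}F_t(\xi)\,d\xi.$$

Fact I now follows from (5.5) and the bound $b_n\le Cb_{n+1}$, which holds because $\beta'(y)\le C(1+y)$.

Next put $S(t):=\sum b_nF_t(k_n)$. This function is increasing and grows faster than every exponential, so any finite number of its terms is $o(S(t))$. Consequently, as $t\to+\infty$,

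$$\sum\varepsilon_nb_nF_t(k_n)=o(S(t))\quad\text{whenever }\varepsilon_n\to0.\tag{5.6}$$

In particular $R(t)=o(S(t))$.

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ on $[0,1-\delta]$ and to $0$ on $[1-\delta/2,1]$. Put $\zeta:=\chi z$. Then

$$\|L\zeta[t]\|+\|z[t]-\zeta[t]\|\le CR(t).\tag{5.7}$$

Take $\tilde\varphi$ from Definition 3.1 with $x_0=1-\delta/2$. We have

$$\langle\zeta[t],\varphi\rangle=\langle\zeta[t],\tilde\varphi\rangle\ge2^{-1/2}\sum F_t(k_n)\langle\tilde\varphi,e_n\rangle-CR(t).$$

Hence there are $c_0,t_0>0$ with $\langle\zeta[t],\varphi\rangle-\|L\zeta[t]\|\ge c_0S(t)$ for $t\ge t_0$. For $\tau\ge t_0$, (5.1) shows that $H(t):=\langle\zeta[t+\tau],u[t]\rangle$ satisfies

$$\dot H(t)\ge c_0S(t+\tau)\|u[t]\|\ge0.\tag{5.8}$$

We now choose $\tau$ so that $H$ becomes positive. Take $t_1>0$ with $\|u[t]\|\ge\frac12\|u[0]\|$ on $[0,t_1]$. By (5.8),

$$H(t_1)\ge\|u[0]\|\Big(\tfrac14c_0t_1S(\tau+t_1/2)-\sum F_\tau(k_n)\Big).$$

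Here $F_\tau(k_n)=\varepsilon_nb_nF_{\tau+t_1/2}(k_n)$ with $\varepsilon_n=b_n^{-1}e^{-k_n^2t_1/2}\to0$. By (5.6), $H(t_1)>0$ for large $\tau$. For such a $\tau$, (5.8) gives

$$\|u[t]\|\ge H(t_1)/\|z[t+\tau]\|>0\quad\text{for all }t\ge t_1.\tag{5.9}$$

This proves the first assertion.

Finally, let $\beta(y)=sy$ and pick $\rho'\in(4\Lambda(1+s),\rho)$. By (5.3), $G(\lambda)\ge\lambda\ln\ln\lambda/\rho'$ for large $\lambda$. Put $\lambda_t:=\exp(\exp(\rho'(t+1)))$. For large $t$ we have $F_t(k_n)\le e^{-k_n^2}$ if $k_n^2\ge\lambda_t$, and $F_t(k_n)\le e^{t\lambda_t}$ otherwise. So $\|z[t]\|\le C+\lambda_te^{t\lambda_t}$, and therefore

$$E(\rho t)\,\|z[t+\tau]\|\to0\quad\text{as }t\to+\infty,\text{ for every fixed }\tau.\tag{5.10}$$

Together with (5.9), this gives (3.2). ◁

**Proof of Proposition 3.3:** Use the preceding construction with $\beta\equiv0$ and $4\Lambda<\rho$. On $\Re_+$, $F_t$ is largest at the point $\xi_t$ defined by $G'(\xi_t^2)=t$, and $\xi_t\to+\infty$. Let $k>0$ and $\bar k:=\max(k,\xi_t)$. Since $G''$ decreases, (5.2) gives for large $t$

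$$\frac{F_t(k)}{F_t(\xi_t)}\le\exp\Big(-\tfrac12(k^2-\xi_t^2)^2G''(\bar k^2)\Big)\le\exp\Big(-\frac{(k-\xi_t)^2}{C\ln\bar k}\Big).$$

In the sum $\sum k_n^{-\delta}F_t(k_n)/F_t(\xi_t)$, the terms with $|k_n-\xi_t|\le\xi_t/2$ therefore contribute $O(\xi_t^{-\delta}\sqrt{\ln\xi_t})$, and the others contribute $o(1)$.

By (5.5), $F_t(\xi_t)\le C\|z[t]\|$. Also, $\|z[t]\|$ grows faster than every exponential. Fact I thus gives $R(t)=o(\|z[t]\|)$, and (5.7) gives $\|L\zeta[t]\|=o(\|\zeta[t]\|)$. For large $\tau$, the mapping

$$f(t,u):=-\frac{\langle L\zeta[t+\tau],u\rangle}{\|\zeta[t+\tau]\|^2}\,\zeta[t+\tau]$$

is then well defined and satisfies (2.3). By (5.1), $\langle\zeta[t+\tau],u[t]\rangle$ is constant along every solution. The claim follows from (5.10), with $\zeta_0=\zeta[\tau]$. ◁

**Proof of Theorem 4.1:** We begin with a quantitative form of the Fattorini–Hautus test.

**Fact II:** *For all $a\ge0$ and $w\in H^2(0,1)$ with $w(0)=0$,*

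$$\max(\pi^2,\sqrt a)\,\|w\|\le\|w''+aw\|+C(1+a)(|w(1)|+|w'(1)|).$$

After subtracting a quadratic polynomial, we may assume $w(0)=w(1)=w'(1)=0$. The bound with $\sqrt a$ follows from

$$\sqrt a\,w(x)=\int_x^1\sin\big(\sqrt a(\xi-x)\big)(w''+aw)(\xi)\,d\xi.$$

For the bound with $\pi^2$, note that $w$ satisfies both the Dirichlet and the mixed boundary conditions. The eigenvalues of these two problems are $\pi^2l^2/4$, with $l\ge1$ even and odd respectively. If $a$ is at distance at least $\pi^2$ from one of the two spectra, Parseval's identity gives the bound.

Otherwise there are an odd $l$ and an even $l'$ with $|a/\pi^2-l^2/4|<1$ and $|l^2-l'^2|<8$. This forces $l\le3$, so $a/\pi^2=\frac54+d$ with $-\frac54\le d<2$. Writing $w=\sum w_ne_n$, we must show that

$$\sum d_nw_n^2\ge0,\qquad d_n:=\big((n-\tfrac12)^2-\tfrac54-d\big)^2-1.$$

We have $d_1=d(d+2)$, $d_2=d(d-2)$, and $d_n\ge n^2-1$ for $n\ge3$. The case $d=0$ is clear. If $d\ne0$, exactly one coefficient $d_i$ is negative and the others are positive. Moreover,

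$$\sum_{n\ge1}\frac1{d_n}\le-\frac2{4-d^2}+\frac5{12}<0.$$

The condition $w(1)=0$ gives $|w_i|\le\sum_{n\ne i}|w_n|$. By the Cauchy–Schwarz inequality,

$$w_i^2\le\sum_{n\neq i}d_n^{-1}\sum_{n\ne i}d_nw_n^2\le|d_i|^{-1}\sum_{n\ne i}d_nw_n^2.$$

This proves Fact II.

*The weights.* Fix $\varepsilon\in(0,1)$ with $M_1:=(\pi^4-2\varepsilon)^{1/2}>M$. Fix $\delta\in(0,1)$; in case (i), require $4(1-\delta)(1+s)>\rho$. Let $\sigma$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,+\infty)$. For a parameter $y_0\ge3$, solve

$$\dot a=\varepsilon+8ca,\quad a(0)=0,\qquad\text{where }\ y:=\tfrac12\ln a,\quad c:=(1-\delta)\sigma(y-y_0)B(y-2).\tag{5.11}$$

It is understood that $c=0$ when $a\le e^{2y_0}$. Let $[0,T)$ be the maximal interval of existence, and put $h(t):=\int_0^ta$.

The function $a$ increases to $+\infty$ as $t\to T$, and $\dot y=4c+\varepsilon/(2a)$. Hence $T$ is finite exactly when the integral in (3.1) is finite. Since $dh/da\ge1/(C\ln^2a)$ for large $a$, we have

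$$h\ge2\sqrt a\quad\text{for all sufficiently large }a.\tag{5.12}$$

Split $[0,T)$ into $I_1:=\{y<y_0-1\}$ and $I_2:=\{y\ge y_0-1\}$. Until $y_0$ is fixed below, all constants $C$ are independent of $y_0$. On $I_2$, (5.11) gives

$$c+\dot y\le Cy^2,\qquad|\dot c|\le Cy^4,\qquad|\ddot c|\le Cy^6,\qquad c-\beta(y-2)\le(1-\delta)y.\tag{5.13}$$

Let $Z$ be the space of smooth functions $z$ with compact support in $[0,T)\times[0,1]$ and $z(t,0)=z_x(t,1)=0$. For $z\in Z$ put

$$W:=e^{-h}z,\qquad g:=e^{-h}Lz,\qquad w:=e^{-c(1-x^2)}W,\qquad r:=w_{xx}+aw,$$

$$D^2:=\|r\|^2+\|w_x\|^2+a\|w\|^2,\qquad X:=(1+a)^3w(t,1)^2.$$

**Fact III:** *There is $C_0\ge1$ such that, for all large $y_0$ and all $z\in Z$,*

$$\|z[0]\|^2+M_1^2\int_{I_1}\|W\|^2dt+C_0^{-1}\int_{I_2}D^2dt\ \le\ Q(z):=\int_0^T\big(\|g\|^2+C_0X\big)dt.$$

A direct computation gives $e^{-c(1-x^2)}g=L_1w+L_2w$, where

$$L_1w=w_{xx}+Vw,\qquad L_2w=w_t-4cxw_x-2cw,\qquad V=a+\dot c(1-x^2)+4c^2x^2.$$

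We have $w(t,0)=0$ and $w_x(t,1)=2cw(t,1)$. Integration by parts yields

$$\begin{aligned}2\langle L_1w,L_2w\rangle={}&\frac d{dt}\Big(\langle Vw,w\rangle-\|w_x\|^2+2cw(t,1)^2\Big)+8c\|w_x\|^2+\langle(4cxV_x-V_t)w,w\rangle\\&-\big(2\dot c+16c^3+8c^2+4cV(t,1)\big)w(t,1)^2.\end{aligned}$$

The last term is bounded in absolute value by $CX$. At $t=0$ we have $a=c=\dot c=h=0$. Integrating in time and dropping $\|L_2w\|^2$, we obtain

$$\int_0^T\|g\|^2dt\ge\|z_x[0]\|^2+\int_0^T(J-CX)\,dt,\tag{5.14}$$

where $J:=\|L_1w\|^2+8c\|w_x\|^2+\langle(4cxV_x-V_t)w,w\rangle$.

On $I_1$ we have $c=0$, $w=W$ and $J=\|r\|^2-\varepsilon\|w\|^2$. Fact II gives $J\ge M_1^2\|W\|^2-CX$.

On $I_2$, (5.13) gives $|V-a|\le Cy^4$ and $|4cxV_x-V_t+\dot a|\le Cy^6$. Also,

$$\|w_x\|^2=a\|w\|^2-\langle r,w\rangle+2cw(t,1)^2.\tag{5.15}$$

Insert (5.15) in $J$. By (5.11), the two large terms $8ca\|w\|^2$ and $-\dot a\|w\|^2$ add up to $-\varepsilon\|w\|^2$. Therefore

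$$J\ge\tfrac12\|r\|^2-8c\|r\|\|w\|-Cy^8\|w\|^2\ge\tfrac14\|r\|^2-Cy^8e^{-2y}D^2.$$

Fact II and (5.15) give $D^2\le C(\|r\|^2+X)$. So $J\ge C^{-1}D^2-CX$ on $I_2$ when $y_0$ is large. Fact III follows from (5.14) and $\|z[0]\|\le\|z_x[0]\|$.

*The loop gain.* Let $\Omega$ be the set of all $v=\sum_{i=1}^m\alpha_i\psi_i+\tilde v$ with $\|v\|\le M$, $|\alpha_i|\le P$, and $|\langle\tilde v,e_n\rangle|\le Pb_n$ for all $n$. Define $N(W):=\sup_{v\in\Omega}|\langle v,W\rangle|$, and write $W_n=\langle W,e_n\rangle$. Then

$$|\langle f(t,u),W\rangle|\le\|u\|N(W),\qquad N(W)\le M\|W\|,\qquad N(W)\le P\sum_{i}|\langle W,\psi_i\rangle|+P\sum_nb_n|W_n|.\tag{5.16}$$

**Fact IV:** *If $y_0$ is large enough, there is $\gamma\in(0,1)$ such that $\int_0^TN(W)^2dt\le\gamma^2Q(z)$ for all $z\in Z$.*

By Fact III, the integral over $I_1$ is at most $(M/M_1)^2Q(z)$. It suffices to show that the integral over $I_2$ is $o(1)Q(z)$ as $y_0\to\infty$, uniformly in $z$.

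For $y_0-1\le y\le y_0$ we have $W=w$, so $N(W)\le Me^{-y}D$, and Fact III applies. For $y\ge y_0$ we use the last inequality in (5.16), together with the following scalar estimate.

Let $\psi(0)=0$ and $\psi''=\mu\psi$, with $|\mu|\le\omega^2$ and $\omega>0$. Then $Y=\langle W,\psi\rangle$ satisfies

$$\dot Y+(a+\mu)Y=\Phi:=\langle g,\psi\rangle+\psi'(1)w(t,1).$$

Put $\ell:=\max(y_0-1,\ln(2\omega))$, so that $a+\mu\ge\frac34a$ when $y\ge\ell$. Multiply the equation by $\sigma(y-\ell)^2Y/a$ and integrate in time. Using $\dot a>0$, (5.13) and Young's inequality, we get

$$\int_{y\ge\ell+1}Y^2dt\le2\int_{y\ge\ell}\frac{\Phi^2}{a^2}dt+C\int_{\ell\le y\le\ell+1}\frac{y^2Y^2}{a}dt.\tag{5.17}$$

There are three contributions to estimate.

1) *The separable terms.* For $\psi=\psi_i$ and large $y_0$ we have $\ell=y_0-1$, and $W=w$ in the last integral of (5.17). Fact III gives $\int_{y\ge y_0}\langle W,\psi_i\rangle^2dt=o(1)Q(z)$.

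2) *The low modes*, defined by $\ln(2k_n)\le y-1$. Apply (5.17) with $\psi=e_n$ and $\omega=k_n$, and call the corresponding level $\ell_n$. Here $\Phi=\langle g,e_n\rangle$. We use the Cauchy–Schwarz inequality with $\sum k_n^{-2}<\infty$, and the bounds $b_n\le1$ and $k_n^2\le a$ for $y\ge\ell_n$. This gives

$$\begin{aligned}\int_{y\ge y_0}\Big(\sum_{\rm low}b_n|W_n|\Big)^2dt&\le C\sum_nk_n^2b_n^2\int_{y\ge\ell_n+1}W_n^2\,dt\\&\le C\int_{I_2}\frac{\|g\|^2}adt+C\int_{I_2}y^2\sum_{n:\ \ell_n\le y\le\ell_n+1}b_n^2W_n^2\,dt.\end{aligned}$$

When $y\le y_0$, the last sum is at most $\|w\|^2\le e^{-2y}D^2$. When $y>y_0$, each of its indices satisfies $\ln k_n\ge y-2$. By (5.13), the sum is then at most $e^{2c-2\beta(y-2)}\|w\|^2\le e^{-2\delta y}D^2$. So the low modes contribute $o(1)Q(z)$.

3) *The remaining modes* satisfy $b_n\le e^{-\beta(y-2)}$. The Fourier coefficients of $W_{xx}+aW$ are $(a-k_n^2)W_n$, and $|a-k_n^2|\ge\sqrt a\,|k_n-\sqrt a|$. Hence

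$$\sum_n|W_n|\le C\Big(\sum_n\big(1+(k_n-\sqrt a)^2\big)W_n^2\Big)^{1/2}\le C\big(\|W\|+e^{-y}\|W_{xx}+aW\|\big).$$

Since

$$W_{xx}+aW=e^{c(1-x^2)}\big(r-4cxw_x+(4c^2x^2-2c)w\big),$$

we get $\sum|W_n|\le Cy^2e^{c-y}D$. By (5.13), the sum of $b_n|W_n|$ over the remaining modes is at most $Cy^2e^{-\delta y}D$. This contribution is also $o(1)Q(z)$, which proves Fact IV.

*Closing the loop.* Fix $y_0$ so that Facts III and IV hold. Let $\|\cdot\|_T$ be the norm of $\mathcal H:=L^2(0,T;L^2(0,1))$, and put $\Gamma:=C_0(1+a)^3$. The linear map

$$\mathcal Jz:=\big(e^{-h}Lz,\ e^{-h}\Gamma^{1/2}z(\cdot,1)\big)\in\mathcal H\times L^2(0,T)$$

has $\|\mathcal Jz\|^2=Q(z)$. Given $u_0$, consider the closed convex set

$$\mathcal B:=\big\{\bar u\in\mathcal H:\ \|e^h\bar u\|_T\le\|u_0\|/(1-\gamma)\big\}.$$

For $\bar u\in\mathcal B$ put $v[t]:=f(t,\bar u[t])$. By (5.16) and Facts III and IV, every $z\in Z$ satisfies

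$$\Big|\langle u_0,z[0]\rangle+\int_0^T\langle v,z\rangle dt\Big|\le\big(\|u_0\|+\gamma\|e^h\bar u\|_T\big)Q(z)^{1/2}\le\frac{\|u_0\|}{1-\gamma}Q(z)^{1/2}.$$

By the Riesz theorem, this functional is the inner product of $\mathcal Jz$ with a unique pair $(\phi_1,\phi_2)$ in the closure of $\mathcal JZ$. The norm of the pair is at most $\|u_0\|/(1-\gamma)$. Set $u:=-e^{-h}\phi_1$ and $\Xi:=-e^{-h}\Gamma^{1/2}\phi_2$. Then $u\in\mathcal B$ and

$$\langle u_0,z[0]\rangle+\int_0^T\big(\langle v,z\rangle+\langle u,Lz\rangle+\Xi(t)z(t,1)\big)dt=0\quad\text{for all }z\in Z.$$

Test this identity with functions of time multiplied by $e_n$. It shows that $u$ has the same Fourier coefficients as the variational solution of

$$u_t=u_{xx}+v,\qquad u(t,0)=0,\qquad u_x(t,1)=\Xi(t),\qquad u[0]=u_0.\tag{5.18}$$

So $u$ is that solution. For each $T'<T$, it lies in $C^0([0,T'];L^2)\cap L^2(0,T';H^1)\cap H^1(0,T';H^{-1})$, with bounds independent of $\bar u$.

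The map $\bar u\mapsto u$ has relatively compact range in $\mathcal H$. This follows from the Aubin–Lions lemma on $(0,T')$ and from the bound $e^{-h(T')}\|u_0\|/(1-\gamma)$ for the norm on $(T',T)$.

The map is also continuous. Convergence of $\bar u$ in $\mathcal H$ implies convergence of $v$, by (2.3) and the continuity of $f$. The bounded pairs $(\phi_1,\phi_2)$ then converge weakly to the pair associated with the limit. By compactness, the functions $u$ converge strongly.

Schauder's theorem gives a fixed point, which solves (2.1), (2.2) on $[0,T)$ with $U(t):=u(t,1)$.

*The decay estimate.* Since $|u(t,1)|\le\|u_x[t]\|$, the energy identity for (5.18) gives

$$\frac d{dt}\|u\|^2+\|u_x\|^2\le\Xi^2+2M\|u\|^2.$$

By (5.12), $e^{-h}(1+a)^3$ is bounded. Multiplying by $e^h$ and integrating, we obtain

$$e^{h(t)}\|u[t]\|^2+\int_0^te^h\|u_x\|^2\le\|u_0\|^2+\int_0^Te^{-h}\big((a+2M)\|\phi_1\|^2+\Gamma\phi_2^2\big)\le C\|u_0\|^2.$$

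Using (5.12) once more,

$$\|u[t]\|\le C\exp\big(-\sqrt{a(t)}\big)\|u_0\|\quad\text{for }t\in[0,T).\tag{5.19}$$

In case (i), $T=+\infty$ and $\dot y\ge4(1-\delta)(1+s)(y-2)$ once $y\ge y_0+1$. Hence $y(t)\ge e^{\rho t}$ for large $t$. Since $\sqrt a=e^y$, (5.19) gives (4.1).

In case (ii), $T$ is finite, $u\in L^2(0,T;H^1)$, and $u[t]\to0$ as $t\to T$. Since $f(t,0)=0$, extending $u$ by zero gives the required solution. ◁

## 6. Back to the Motivating Example

Consider (2.1), (2.2), (2.4), and suppose that $|A|\,\|\sin(\omega\,\cdot+\theta)\|<\pi^2$.

- If $\sin\theta=0$, then (H$_\beta$) holds for every gauge, with $m=1$ and $\psi_1(x)=\sin(\omega x)$. Theorem 4.1(ii), applied with $\beta(y)=y^2$, shows that all initial states can be driven to zero in a common finite time.
- If $\sin\theta\ne0$, Corollary 4.2 applies with $j=0$. No nonzero state can be driven to zero. The decay $\exp(-\exp(\exp(\rho t)))$ is achievable for $\rho<8$ and impossible for $\rho>8$.

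An arbitrarily small phase shift therefore destroys null controllability for every nonzero initial state and every control time. The resulting exponent $8$ does not depend on $A$, $\omega$ or $\theta$. In the same way, a small multiple of the profile $1-\cos(\omega x)$ has exponent $16$, and a small multiple of $x^{2j}$ has exponent $8(j+1)$.

The values $A=500$, $\omega=20$ simulated in [12] violate the amplitude restriction. For them, the negative statements for $\sin\theta\neq0$ remain valid, but Theorem 4.1 does not apply.

## 7. Concluding Remarks

An arbitrarily small nonlocal term $\varphi(x)\|u\|$ can impose a speed limit on boundary control. For the smooth profiles of Corollary 4.2 with $\|\varphi\|<p\pi^2$, the limit is triple exponential. Its exponent depends only on the diffusion coefficient and on the order of the first nonzero even derivative of $\varphi$ at the non-actuated end. The results also hold for Neumann actuation, because the lower bounds use no condition at $x=1$ and the solutions constructed in (5.18) have square-integrable flux.

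Three questions are left open: whether the critical exponent itself is attained, what the least steering time in Theorem 4.1(ii) is, and whether the same rates can be obtained by continuous state feedback.
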